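# Theoretical Efficiency of a Moving-Shift Barrier Algorithm for Linear Programming from an Inaccurate Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that, for a suitable shift vector $h$, the solutions of the shifted-barrier problems

$$\text{minimize } c^Tx-\varepsilon\sum_{j=1}^n\ln(x_j+\varepsilon h_j)\quad\text{s.t. } Ax=b,\ \ x+\varepsilon h>0$$

can be followed with $O(\sqrt n)$ Newton steps per constant-factor decrease of $\varepsilon$. We replace $\sqrt n$ by an index of the errors in the starting point.

Suppose that the problem has a solution, and that we have a positive, possibly infeasible, guess of its vector $x+\varepsilon h$. A component that is wrong by a factor $t$ is assigned the error $t+1/t-2$. The index $\kappa$ is the least $k\ge1$ such that the errors larger than $k$ sum to at most $k^2$. We compute an approximate solution, in Freund's sense, in $O(\kappa\ln(2+n/\kappa))$ Newton steps.

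For a feasible linear program under Freund's hypotheses, dividing $\varepsilon$ by four then takes $O(\kappa\ln(2+n/\kappa^2))$ steps, where $\kappa$ compares the two end points. This is always $O(\sqrt n)$, and it is $O(R\ln n)$ if no dual slack changes by more than a factor $R$. On a family of examples with $h=0$ it is $O(\ln n)$, whereas following the path in a narrow neighborhood takes $\Omega(\sqrt n/\ln n)$ steps.

Finally, $f$ unknown components may be left out of the index. Given $f$, the remaining index $k$, and a bound $\Delta$ on the total error, $O(f^2k\ln^2(2+\Delta)\ln n)$ steps suffice. The worst-case order $\sqrt n$ is not improved.

**Key Words:** linear program, interior-point algorithm, shifted-barrier function, warm start, Newton step, iteration complexity.

## 1. Introduction

We study the number of Newton steps needed to solve the linear program

$$\text{LP:}\qquad\text{minimize } c^Tx\quad\text{s.t. } Ax=b,\ \ x\ge0$$

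by way of the problems

$$Sh(\varepsilon):\qquad\text{minimize } c^Tx-\varepsilon\sum_{j=1}^n\ln(x_j+\varepsilon h_j)\quad\text{s.t. } Ax=b,\ \ x+\varepsilon h>0 .$$

Here $h\ge0$ is fixed, and $h=0$ gives the ordinary barrier problem. Following Freund [6], with his tolerance $\beta=1/4$, we call $(x,\pi,s)$ an *approximate solution* of $Sh(\varepsilon)$ if

$$Ax=b,\quad x+\varepsilon h>0,\quad A^T\pi+s=c,\quad s>0,\quad \|e-(x+\varepsilon h)s/\varepsilon\|\le 1/4. \tag{1.1}$$

Such a point is dual feasible, violates $x\ge0$ by at most $\varepsilon h$, and has $x^Ts\le 5n\varepsilon/4$.

The main result of [6] (Theorem 2.1 with Proposition 3.1) assumes that $\|e-hs\|\le1.5\sqrt n-0.5$ on the dual feasible region. It passes from an approximate solution of $Sh(\varepsilon^0)$ to one of $Sh(\varepsilon)$, with $\varepsilon\le\varepsilon^*$, in $\lceil6\sqrt n\ln(\varepsilon^0/\varepsilon^*)\rceil$ Newton steps. A warm start affects this bound only through $\varepsilon^0$. Our aim is to let it replace the factor $\sqrt n$.

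Put $\varphi(t)=t+1/t-2$. For a vector $r\ge0$ define its *index*

$$\kappa(r)=\min\Big\{k\ge1:\ \sum_{j:\,r_j>k}r_j\le k^2\Big\}.$$

The defining inequality holds for every $k\ge\kappa(r)$, and

$$\kappa(r)\le\max\{1,\|r\|_\infty\},\qquad \kappa(r)\le\max\{1,\|r\|_1^{1/2}\}. \tag{1.2}$$

The entries that are at most $\kappa$ do not enter the sum, however many there are.

We prove three bounds. In the first and third, $Sh(\varepsilon)$ is assumed to have a solution $x(\varepsilon)$, we are given a positive guess $\tilde y$ of $x(\varepsilon)+\varepsilon h$, and $r_j=\varphi\big(\tilde y_j/(x_j(\varepsilon)+\varepsilon h_j)\big)$.

1. **Warm starts (Theorem 3.1).** An approximate solution is found in $O(\kappa\ln(2+n/\kappa))$ Newton steps, where $\kappa=\kappa(r)$. The guess need not satisfy the equations. The algorithm needs neither $\kappa$ nor a center of the dual region.

2. **Path following (Theorem 4.1).** If LP is feasible and the hypotheses of [6] hold, each division of $\varepsilon$ by four takes $O(\kappa\ln(2+n/\kappa^2))$ steps. Now $\kappa$ is the index of the changes between the two exact solutions. The bound is always $O(\sqrt n)$. It is $o(\sqrt n)$ unless changes of size $\Omega(\sqrt n)$ sum to $\Omega(n)$.

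3. **Gross errors (Theorem 5.1).** Suppose the index is at most $k$ after $f\ge1$ unknown entries of $r$ are deleted. Given $f$, $k$ and $\Delta\ge\|r\|_1$, an approximate solution is found in $O(f^2k\ln^2(2+\Delta)\ln n)$ steps.

The factor $\sqrt n$ goes back to Renegar [17], and Ye, Todd and Mizuno [18] obtain it without a feasible start. Lee and Sidford [11] reduce it to $\sqrt m$ times logarithms, where $m$ is the rank of $A$. Their bound is preferable when $m$ is much smaller than $\kappa^2$, but gives no gain when $m$ is proportional to $n$. In the infeasible-start analysis of [7], the quality of the start enters through a logarithm that multiplies a power of $n$. The bounds of Yıldırım and Wright [19] depend on the size of a data perturbation and on condition numbers. Dimension-free counts of linear solves are available from ball acceleration [3]. They depend on a Euclidean distance, to which every component contributes.

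Other bounds, such as that of Allamigeon et al. [1], adapt to the instance by comparison with the best polygonal approximation of the central path. The index instead looks only at the two ends of a piece of the path. Proposition 4.1 gives examples, with $h=0$ and $m=n/2$, in which one stage takes $O(\ln n)$ of our steps, while every polygonal path in a narrow neighborhood has $\Omega(\sqrt n/\ln n)$ segments.

Two papers are especially close to this one. Permenter [15] measures the distance to a central point by $\sum_j\varphi(\cdot)$, evaluates this divergence along the central path, and derives an $O(\sqrt n)$ method. Our Proposition 2.1 and Lemma 4.1 are variants of his estimates. Jiang, Kyng and Zöcklein [9] also recenter after a constant-factor decrease of the parameter, using the $O(n)$ bound on the sum of the ratios and a regularizer with linear tails. They form a projection matrix explicitly, make $\tilde O(n^2)$ coordinate steps, and so solve LP in matrix multiplication time. We count linear systems with one right-hand side, and claim no improvement of their arithmetic bound.

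Our method moves primal and dual shifts during the computation, an idea present in Gill et al. [8] and related to Polyak's modified barriers [16]. While a component moves little, it behaves as in Douglas–Rachford splitting [13]. When it moves far, it is rescaled as in an interior-point method. For splitting applied to barrier problems, see [12, 14]. We restart from an average, as in [2], and at each restart we scale by the geometric mean of the current estimate and the original guess. Geometric means are a classical choice of splitting parameter. Here this choice is what makes the dependence on the moderate errors linear. Section 5 adds Clarkson's reweighting argument [4].

Section 2 proves the improvement theorem on which everything rests. Sections 3, 4 and 5 derive the three bounds. The Appendix constructs the examples.

**Notation.** The matrix $A$ is $m\times n$ of rank $m$, with $n\ge2$, and $e$ is the vector of ones. The norm $\|\cdot\|$ is Euclidean. Products, quotients and functions of vectors are componentwise.

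For $a,b>0$ let $\rho(a,b)=\max\{a/b,b/a\}$. Then $\rho(a,c)\le\rho(a,b)\rho(b,c)$. The function $\varphi$ is convex, $\varphi(a/b)$ increases with $\rho(a,b)$, and

$$\varphi(a/b)\le\rho(a,b)\le\varphi(a/b)+2,\qquad \varphi(a/b)+4\le4\rho(a,b). \tag{1.3}$$

For $R\ge1$, $\operatorname{clip}(t;a,R)$ is the point of $[a/R,aR]$ nearest to $t$. Clipping does not increase $\rho(t,t^*)$ for any $t^*$ in that interval.

A *Newton step* consists of solving one system whose matrix is $A\,\mathrm{diag}(\cdot)A^T$ with a positive diagonal, together with $O(1)$ products with $A$ or $A^T$ and $O(n)$ scalar operations. Arithmetic is exact and includes square roots and logarithms. All implied constants are absolute, and we have not tried to make them small.

## 2. An Improvement Theorem for Moving Shifts

Fix $\varepsilon$ such that $Sh(\varepsilon)$ has a solution $x(\varepsilon)$, with dual slack $s(\varepsilon)$. We work in the affine set

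$$F=\Big\{\Big(\frac{x+\varepsilon h}{\sqrt\varepsilon},\ \frac{s}{\sqrt\varepsilon}\Big):\ Ax=b,\ \ A^T\pi+s=c\text{ for some }\pi\Big\},$$

and in this section $(x,s)$ denotes a point of $F$. The exact solution is the point $(d^*,1/d^*)$, where

$$d^*=(x(\varepsilon)+\varepsilon h)/\sqrt\varepsilon=\sqrt\varepsilon/s(\varepsilon).$$

The approximate solutions are the positive points of $F$ with $\|e-xs\|\le1/4$. The null space and row space of $A$ are orthogonal, so

$$(x-d^*)^T(s-1/d^*)=0\qquad\text{for all }(x,s)\in F. \tag{2.1}$$

We also use the scalar identity

$$(wt-d_j^*)(w/t-1/d_j^*)=(w-1)^2-w\,\varphi(t/d_j^*). \tag{2.2}$$

For an estimate $d>0$ of $d^*$ and weights $w\ge e$, put

$$D_w(d)=\sum_jw_j\varphi(d_j/d_j^*),\qquad D(d)=D_e(d).$$

**Proposition 2.1 (Estimates and Approximate Solutions).**

(i) If $D(d)\le1/20$, the point $(x,s)\in F$ with $x/d+sd=2e$ is an approximate solution. It is computed by one Newton step.

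(ii) If $(x,s)$ is an approximate solution, then $D(\sqrt{x/s})\le1/40$.

**Proof:** (i) Write $x=d(e+\alpha)$, $s=(e-\alpha)/d$ and $t=d^*/d$. Equation (2.1) becomes

$$\|\alpha\|^2+D(d)=\alpha^T(t-1/t).$$

Since $(t_j-1/t_j)^2=\varphi(t_j)(\varphi(t_j)+4)$, we get $\|\alpha\|^2\le D(d)(D(d)+4)<1/4$. Thus $x,s>0$ and $\|e-xs\|=\|\alpha^2\|\le1/4$.

(ii) Let $d=\sqrt{x/s}$ and $w=\sqrt{xs}\ge0.86e$. By (2.1) and (2.2),

$$0.86\,D(d)\le\|w-e\|^2\le\|xs-e\|^2/1.86^2 .$$

Hence $D(d)\le1/40$. ∎

It therefore suffices to reduce $D$. The next algorithm takes an estimate $d>0$, a guess $g>0$, weights $w$, a scale $\theta\ge1$ and an integer $T\ge1$. These must satisfy

$$\rho(d_j,g_j)\le\theta^2\ \text{ and }\ 1\le w_j\le\theta\ \text{ for all }j,\qquad W:=\|w-e\|^2\le\theta^2. \tag{2.3}$$

Only Section 5 uses $w\ne e$. Let $\psi(u)=u^2/2$ for $|u|\le1$, and $\psi(u)=|u|-1/2$ otherwise.

**Algorithm Round** $(d,g,w,\theta,T)$

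0. Set $y=y^0=\theta\sqrt{dg}$, $\ z=z^0=\theta/\sqrt{dg}$, and $\lambda=(\sqrt{d/g}-\sqrt{g/d})/\theta$. For the current $y,z$, write
$$\xi=y/y^0,\qquad\zeta=z/z^0,\qquad u=\tfrac12\ln(\xi/\zeta),\qquad v_j=\min\{1,\max\{|\ln\xi_j|,|\ln\zeta_j|\}\}.$$
1. Let $\bar d$ be the positive solution of the $n$ scalar equations
$$w(z\bar d-y/\bar d)=\theta^2(\lambda+\psi'(u)).$$
Set $\bar x=w\bar d$ and $\bar s=w/\bar d$.
2. Find $(x,s)\in F$ with $z(x-\bar x)+y(s-\bar s)=\theta^2e-yz$.
3. Set $\alpha=(x-\bar x)/y$, $\ \beta=(s-\bar s)/z$, $\ \sigma=\|(\alpha,\beta)\|$ and $\eta=1/(16(1+\sigma))$. Replace $y$ by $y(e+\eta\alpha)$ and $z$ by $z(e+\eta\beta)$.
4. If fewer than $T$ steps have been made and $\|v\|^2\le T$, go to 1. Otherwise return $v$ and the average $d^+=\sum\eta\bar d\big/\sum\eta$ over all steps made.

Step 2 is the primal-dual Newton step at $(\bar x,\bar s)$ for the shifted-barrier equations

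$$\big(x+(y-\bar x)\big)\big(s+(z-\bar s)\big)=\theta^2e,\qquad(x,s)\in F.$$

Its matrix is $A\,\mathrm{diag}(y/z)A^T$.

**Theorem 2.1 (Improvement Theorem).** Assume (2.3), and define

$$\delta_j=\frac1\theta\sqrt{\varphi(d_j/d_j^*)\big(\varphi(g_j/d_j^*)+4\big)} .$$

The vector $v$ returned by Round satisfies $\|v\|^2\le2T$. Put $E_j=5\delta_jv_j-v_j^2/4$. If $\sum_jE_j\le E$ for a number $E$ with $0\le E\le T/1600$, then

$$D_w(d^+)\le W+100\,\theta^2E/T .$$

Since $0\le v_j\le1$, we always have

$$E_j\le\min\{25\delta_j^2,\ 5\delta_j\}. \tag{2.4}$$

The quadratic bound will serve for the many moderate errors, and the linear bound for the few large ones.

The theorem follows from three lemmas. Write $\omega=\xi\zeta=yz/\theta^2$ and $\nu=1/\omega-e$, so that Step 2 says $\alpha+\beta=\nu$. By (2.3), $|\lambda_j|\le1$. The potential function is $V=\sum_jV_j$, where

$$V_j=\frac{d_j^*(z_j-z_j^0)+(y_j-y_j^0)/d_j^*}{\theta^2}+\lambda_ju_j+\psi(u_j)-\frac52\ln\omega_j .$$

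Initially $V=0$.

**Lemma 2.1.** Throughout the algorithm, $y,z>0$ and $\omega\le e$. A step changes $v$ by at most $1/10$ in norm.

**Proof:** We have $\eta\sigma<1/16$, which preserves positivity. Initially $\omega=e$. If $\omega_j\le1$, then $0\le\eta\nu_j\le1/8$, and the new value of $\omega_j$ is

$$\omega_j(1+\eta\alpha_j)(1+\eta\beta_j)\le\omega_j(1+\eta\nu_j/2)^2\le\omega_j(1+\nu_j)=1 .$$

For $|t|\le1/16$ we have

$$t-t^2\le\ln(1+t)\le t. \tag{2.5}$$

So $v_j$ changes by at most $\frac{17}{16}\eta(\alpha_j^2+\beta_j^2)^{1/2}$, which gives the last claim. ∎

**Lemma 2.2.** A step changes $V$ by at most

$$\frac{\eta}{\theta^2}\big(W-D_w(\bar d)\big)-4\Big(\frac1{16}-\eta\Big)^2 .$$

**Proof:** Substitute $x=\bar x+y\alpha$ and $s=\bar s+z\beta$ in (2.1), and use (2.2). This gives

$$\sum_j\big(d_j^*z_j\beta_j+y_j\alpha_j/d_j^*\big)=W-D_w(\bar d)+\sum_j\big(\bar x_jz_j\beta_j+\bar s_jy_j\alpha_j+\theta^2\omega_j\alpha_j\beta_j\big). \tag{2.6}$$

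The left side, multiplied by $\eta/\theta^2$, is the total change of the first terms of the $V_j$.

Fix $j$ and drop the subscript. Let $P=(\bar xz+\bar sy)/\theta^2$ and $Q=(\bar xz-\bar sy)/\theta^2$. By Step 1, $Q=\lambda+\psi'(u)$, so $|Q|\le2$. Also $P^2=Q^2+4w^2\omega/\theta^2\le8$, so $P\le3$. Using $\nu\ge0$, $\ \omega\nu\le1$ and $2\alpha\beta=\nu^2-\alpha^2-\beta^2$, we obtain

$$\frac{\bar xz\beta+\bar sy\alpha}{\theta^2}+\omega\alpha\beta=\frac{P\nu}2-\frac{Q(\alpha-\beta)}2+\omega\alpha\beta\le2\nu-\frac{Q(\alpha-\beta)}2-\frac{\omega(\alpha^2+\beta^2)}2. \tag{2.7}$$

Let $u'$ be the new value of $u$. By (2.5),

$$\Big|u'-u-\frac{\eta(\alpha-\beta)}2\Big|\le\frac{\eta^2(\alpha^2+\beta^2)}2,\qquad (u'-u)^2\le\eta^2(\alpha^2+\beta^2).$$

Since $\psi'$ is 1-Lipschitz, $\lambda u+\psi(u)$ changes by at most

$$Q(u'-u)+\tfrac12(u'-u)^2\le\tfrac12\eta Q(\alpha-\beta)+\tfrac32\eta^2(\alpha^2+\beta^2). \tag{2.8}$$

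By (2.5) again, $-\frac52\ln\omega$ changes by at most

$$-\tfrac52\eta\nu+\tfrac52\eta^2(\alpha^2+\beta^2). \tag{2.9}$$

When (2.6)–(2.9) are combined, the terms in $Q$ cancel. The change of $V$ is at most

$$\frac\eta{\theta^2}\big(W-D_w(\bar d)\big)-\frac\eta2G+4\eta^2\sigma^2,\qquad\text{where } G=\sum_j\big(\nu_j+\omega_j(\alpha_j^2+\beta_j^2)\big).$$

We bound $G$ through the smallest product $\omega_0=\min_j\omega_j\le1$, as is done in potential reduction methods [10]. We have $G\ge1/\omega_0-1+\omega_0\sigma^2$. If $\sigma\le1$, this equals $\sigma^2+(1-\omega_0)(1/\omega_0-\sigma^2)\ge\sigma^2$. If $\sigma\ge1$, it is at least $2\sigma-1\ge\sigma$. In both cases

$$G\ge\sigma^2/(1+\sigma)=16\eta\sigma^2.$$

Hence $-\eta G/2+4\eta^2\sigma^2\le-4(\eta\sigma)^2$. Finally, $\eta\sigma=1/16-\eta$. ∎

**Lemma 2.3.** Throughout the algorithm, $V_j\ge v_j^2/2-5\delta_jv_j$.

**Proof:** Drop the subscript. Put $a=d^*/(\theta\sqrt{dg})$ and $a'=\sqrt{dg}/(\theta d^*)$, and let $L=-\frac12\ln\omega\ge0$. Then

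$$V_j=a(\zeta-1)+a'(\xi-1)+\lambda u+\psi(u)+5L .$$

Direct calculation gives

$$\theta(a-a'-\lambda)=(d^*-d)\Big(\frac1{\sqrt{dg}}+\frac{\sqrt{dg}}{dd^*}\Big).$$

The square of the right side is

$$\frac{(d^*-d)^2}{dd^*}\Big(\frac{d^*}g+2+\frac g{d^*}\Big)=\theta^2\delta^2 .$$

Thus $|a-a'-\lambda|=\delta$. Since $aa'=\theta^{-2}\le1$, it follows that $a+a'\le|a-a'|+2\le\delta+3$.

Let $\mu=|u|+L=\max\{|\ln\xi|,|\ln\zeta|\}$, so that $v=\min\{1,\mu\}$. We have $\zeta-1\ge\ln\zeta=-u-L$ and $\xi-1\ge\ln\xi=u-L$. As $\psi$ is 1-Lipschitz,

$$V_j\ge-\delta|u|-(\delta+3)L+\psi(u)+5L\ge\psi(\mu)-\delta\mu .$$

If $\mu\le1$, the right side is $v^2/2-\delta v$. If $\mu>1$ and $\delta\le1$, it is at least $1/2-\delta$.

In the remaining case $\mu>1$ and $\delta>1$. Here we use $\xi,\zeta>0$ and $\lambda u+\psi(u)\ge-1/2$ to get

$$V_j\ge-(a+a')-\tfrac12\ge-\delta-\tfrac72\ge\tfrac12-5\delta.\qquad∎$$

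**Proof of Theorem 2.1:** Before the last step $\|v\|^2\le T$. By Lemma 2.1, the returned vector has $\|v\|^2\le(\sqrt T+1/10)^2\le2T$.

Let $t\le T$ be the number of steps made, and let $\tau=\sum\eta\le T/16$. Sum Lemma 2.2 over the steps, using $4(1/16-\eta)^2\ge\max\{0,\,1/64-\eta/2\}$. By the convexity of $D_w$ and Lemma 2.3,

$$\frac\tau{\theta^2}\big(D_w(d^+)-W\big)+\max\Big\{0,\frac t{64}-\frac\tau2\Big\}+\frac{\|v\|^2}4\le\sum_jE_j\le E. \tag{2.10}$$

The first term is at least $-\tau$, because $W\le\theta^2$. Hence $\|v\|^2\le4(E+\tau)\le T$, and so the algorithm stopped with $t=T$.

Now (2.10) gives $T/64-3\tau/2\le T/1600$, that is, $\tau\ge T/100$. It also gives $D_w(d^+)\le W+\theta^2E/\tau$. ∎

## 3. Solving the Shifted-Barrier Problem from a Warm Start

Let $g>0$ be a guess of $d^*$, with errors $r=\varphi(g/d^*)$. A guess $\tilde y>0$ of $x(\varepsilon)+\varepsilon h$ gives $g=\tilde y/\sqrt\varepsilon$. A guess $\tilde s>0$ of the dual slack gives $g=\sqrt\varepsilon/\tilde s$.

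In the next algorithm, $k\ge1$ is a trial value of $\kappa(r)$, and $\Delta$ is a trial bound on $D(g)=\|r\|_1$.

**Algorithm Center** $(g,k,\Delta)$

0. Set $d=g$.
1. If $\Delta\le1/20$, take the Newton step of Proposition 2.1(i), test (1.1), and stop.
2. Set $\theta=\sqrt{\Delta+2}$. If $\Delta>k^2$, set $k'=k$ and $g_j'=\operatorname{clip}(g_j;d_j,\theta^2)$. Otherwise set $k'=\max\{1,\sqrt\Delta\}$ and $g'=d$.
3. Replace $d$ by the output $d^+$ of Round$(d,g',e,\theta,\lceil10^6k'\rceil)$.
4. Replace $\Delta$ by $(\Delta+2)/64$, and go to 1.

**Lemma 3.1.** Center makes $O(k\ln(2+\Delta/k^2))$ Newton steps. If $k\ge\kappa(r)$ and $\Delta\ge D(g)$, it returns an approximate solution.

**Proof:** While $\Delta>1/20$, Step 4 multiplies $\Delta$ by at most $41/64$. So there are $O(\ln(2+\Delta/k^2))$ rounds with $\Delta>k^2$, each of $O(k)$ steps. The remaining rounds take $O(k)$ steps in total, by summing a geometric series.

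For the second claim, we show by induction that $D(d)\le\Delta$ at Step 1. Given this inequality, (1.3) yields $\rho(d_j,d_j^*)\le\theta^2$. Therefore clipping does not increase any error of the guess.

It follows that $r'=\varphi(g'/d^*)$ has index at most $k'$. In the case $g'=d$ this is (1.2). Write $\varphi_j=\varphi(d_j/d_j^*)$. By (2.4) and the Cauchy–Schwarz inequality,

$$\sum_{r_j'\le k'}E_j\le\frac{25}{\theta^2}\sum_j5k'\varphi_j\le125k',$$

$$\sum_{r_j'>k'}E_j\le\frac5\theta\Big(\sum_j\varphi_j\Big)^{1/2}\Big(\sum_{r'_j>k'}5r_j'\Big)^{1/2}\le12k' .$$

Theorem 2.1 applies with $W=0$ and $E=137k'$. It gives $D(d^+)\le0.0137\,\theta^2\le(\Delta+2)/64$. Proposition 2.1(i) completes the proof. ∎

**Theorem 3.1 (Warm Start Theorem).** Suppose that $Sh(\varepsilon)$ has a solution. Let $g>0$ be any guess, and let $\kappa$ be the index of its errors. Without knowledge of $\kappa$, an approximate solution of $Sh(\varepsilon)$ can be computed

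(i) in $O(\kappa\ln(2+n/\kappa))$ Newton steps;

(ii) in $O(\kappa\ln(2+\Delta/\kappa^2))$ Newton steps, if a bound $\Delta\ge D(g)$ is given.

**Proof:** Run Center with $k=1,2,4,\dots$ until the test (1.1) is passed. For (i) use $\Delta=nk+k^2$, which bounds $D(g)$ as soon as $k\ge\kappa$.

By Lemma 3.1, the last run has $k<2\kappa$. The run with parameter $k$ takes $O(k\ln(2+n/k))$ steps in case (i), and $O(k\ln(2+\Delta/k^2))$ steps in case (ii). Halving $k$ increases either logarithm by at most $\ln4$, so the sums over $k$ have the stated orders. ∎

In particular, a guess that is correct within a factor $R$ in every component leads to $O(R\ln n)$ steps. The same order holds if, in addition, some components are worse and their errors sum to $O(R^2)$.

The index can also be bounded in advance from norms of the solution.

**Corollary 3.1.** Let $h>0$ and $1\le p,q\le\infty$. Suppose that $Sh(\varepsilon)$ has a solution, and that bounds $\|(x(\varepsilon)+\varepsilon h)/h\|_p\le P$ and $\|hs(\varepsilon)\|_q\le Q$ are known. Then $O(k\ln(2+n/k))$ Newton steps suffice, where

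$$k=\max\big\{1,\ (4PQ/\varepsilon)^{1/(2+1/p+1/q)}\big\}.$$

**Proof:** Take $g=2Pk^{-1-1/p}h/\sqrt\varepsilon$. Then $\|d^*/g\|_p\le k^{1+1/p}/2$ and $\|g/d^*\|_q\le k^{1+1/q}/2$. In each of these two vectors, the entries larger than $k$ sum to at most $k^2/2$. Since $r_j\le\rho(g_j,d_j^*)$, we have $\kappa(r)\le k$. ∎

## 4. A Path-Following Algorithm with Long Stages

We return to the original variables and to the setting of [6]. An approximate solution of $Sh(\varepsilon^0)$ is given. It may come from Theorem 3.1 above or from Theorem 4.1 of [6].

If LP is feasible, then $Sh(\varepsilon)$ has a solution for every $0<\varepsilon\le\varepsilon^0$. Indeed, the dual is strictly feasible. Also, the convex combination of the given $x$, with weight $\varepsilon/\varepsilon^0$, and a feasible point of LP satisfies $x+\varepsilon h>0$.

Put $\varepsilon_i=4^{-i}\varepsilon^0$ and $d^i=\sqrt{\varepsilon_i}/s(\varepsilon_i)$. The changes in stage $i$ and their index are

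$$r^i=\varphi(d^{i-1}/d^i)=\varphi\big(2s(\varepsilon_i)/s(\varepsilon_{i-1})\big),\qquad\kappa_i=\kappa(r^i).$$

They depend on the problem and on $\varepsilon^0$, and not on the iterates.

**Algorithm Long Stages**

0. Set $i=1$, and let $(x,\pi,s)$ be the given approximate solution.
1. Set $g=\sqrt{(x+\varepsilon_{i-1}h)/s}$.
2. Compute an approximate solution $(x,\pi,s)$ of $Sh(\varepsilon_i)$ by Theorem 3.1(ii), with $\Delta=11n$.
3. If $\varepsilon_i\le\varepsilon^*$, stop. Otherwise increase $i$ by one and go to 1.

**Theorem 4.1 (Path-Following Theorem).** Suppose that LP is feasible, $h\ge0$, and an approximate solution of $Sh(\varepsilon^0)$ is given. Let $0<\varepsilon^*<\varepsilon^0$ and $I=\lceil\log_4(\varepsilon^0/\varepsilon^*)\rceil$. Assume that $h^Ts(\varepsilon_i)\le3n$ for $1\le i\le I$. Then the algorithm computes an approximate solution of $Sh(\varepsilon_I)$ in

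$$O\Big(\sum_{i=1}^I\kappa_i\ln\Big(2+\frac n{\kappa_i^2}\Big)\Big)$$

Newton steps. Moreover $\kappa_i\le\sqrt{5n}$, so every term of the sum is $O(\sqrt n)$.

The assumption on $h$ is trivial for $h=0$. It is also implied by the hypothesis of [6], because $h^Ts\le n+\sqrt n\,\|e-hs\|$.

**Lemma 4.1.** $\|r^i\|_1\le\frac12n+\frac32h^Ts(\varepsilon_i)$.

**Proof:** Let $\varepsilon=\varepsilon_{i-1}$, $\ y=x(\varepsilon)+\varepsilon h$ and $s=s(\varepsilon)$. Let $y',s'$ be the corresponding vectors for $\varepsilon/4$. By orthogonality,

$$(y-y')^T(s-s')=\tfrac34\varepsilon\,h^T(s-s')\ge-\tfrac34\varepsilon\,h^Ts' .$$

Since $ys=\varepsilon e$ and $y's'=\varepsilon e/4$, the left side equals $\frac54n\varepsilon-\frac\varepsilon2(\|r^i\|_1+2n)$. Rearranging gives the claim. ∎

**Proof of Theorem 4.1:** Lemma 4.1 gives $\|r^i\|_1\le5n$, and (1.2) gives $\kappa_i\le\sqrt{5n}$.

By Proposition 2.1(ii), the vector $r'=\varphi(g/d^{i-1})$ has $\|r'\|_1\le1/40$. The identity

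$$\varphi(tt')+\varphi(t/t')=2\varphi(t)+2\varphi(t')+\varphi(t)\varphi(t')$$

shows that the errors $r=\varphi(g/d^i)$ satisfy

$$r_j\le\big(2+\tfrac1{40}\big)r_j^i+2r_j'\le3r_j^i+1. \tag{4.1}$$

The first inequality gives $\|r\|_1\le11n$. By the second, $r_j>4\kappa_i$ implies $r_j^i>\kappa_i$ and $r_j\le4r_j^i$. Hence $\kappa(r)\le4\kappa_i$.

Stage $i$ therefore ends with a run of Center having $k<8\kappa_i$. Summing the bound of Lemma 3.1 as in Theorem 3.1 gives the stated count. Finally, $t\ln(2+t^{-2})$ is bounded for $0<t\le\sqrt5$. ∎

**Corollary 4.1.** Under the hypotheses of Theorem 4.1, suppose that $\rho(s_j(\varepsilon_{i-1}),s_j(\varepsilon_i))\le R$ for all $j$. Then stage $i$ takes $O(R\ln n)$ Newton steps.

**Proof:** By (1.2) and (1.3), $\kappa_i\le2R$. ∎

The corollary assumes nothing about the path between $\varepsilon_{i-1}$ and $\varepsilon_i$. The next result, proved in the Appendix, shows that a method which stays close to the path cannot have such a bound.

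**Proposition 4.1.** For arbitrarily large $n$ there are strictly feasible primal-dual pairs, with $m=n/2$ and $h=0$, that have the following properties.

(i) The stage from $\varepsilon=1$ to $\varepsilon=1/4$ has index $O(1)$, and so takes $O(\ln n)$ Newton steps.

(ii) Let $\hat x(\sigma)$, $0\le\sigma\le1$, be a polygonal path, and let $\varepsilon(\sigma)>0$ pass continuously from $1$ to $1/4$. If $\hat x(\sigma)$ is always within a factor $2$ of $x(\varepsilon(\sigma))$ in every component, then the path has $\Omega(\sqrt n/\ln n)$ segments.

By Proposition 2.1(ii), every point satisfying (1.1) with $h=0$ is within this factor of $x(\varepsilon)$.

## 5. Analysis of Warm Starts with a Few Gross Errors

A single error $r_j$ can raise the index to $\sqrt{r_j}$. This matters when a warm start misjudges whether a few variables are basic, since those components may be wrong by a factor of order $1/\varepsilon$. We now show that the size of a few errors need enter only through a logarithm. We use the notation of Sections 2 and 3.

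**Theorem 5.1 (Gross Errors).** Suppose that $Sh(\varepsilon)$ has a solution. Let a guess $g>0$, an integer $f\ge1$, and numbers $k\ge1$ and $\bar\Delta\ge\max\{1,D(g)\}$ be given. Suppose that there is a set $J$ of at most $f$ indices, not known to the algorithm, such that

$$\sum_{j\notin J,\ r_j>k}r_j\le k^2 .$$

Then an approximate solution of $Sh(\varepsilon)$ can be computed in $O\big(f^2k\ln^2(2+\bar\Delta)\ln n\big)$ Newton steps.

The algorithm keeps a probability vector $p$, initially $e/n$, that records which components are suspect. For a sufficiently large absolute constant $C\ge1$, set

$$\Delta_0=4\bar\Delta^2,\qquad N=\lceil\log_4\Delta_0\rceil,\qquad M=CfkN,\qquad\gamma=M/k,\qquad T=\lceil10^6M\rceil .$$

The following pass is repeated until it succeeds.

**Algorithm Pass** $(g,p)$

0. Set $d=g$.
1. For $\Delta=\Delta_0,\ \Delta_0/4,\ \dots,\ \Delta_0/4^{N-1}$, do the following.
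   - (a) Set $\theta=\sqrt{\Delta+2}$, $\ w=e+\frac14\sqrt{\Delta p}$ and $S=\{j:p_j\ge M^{-2}\}$.
   - (b) For $j\in S$ set $g_j'=d_j$. For $j\notin S$ set
   $$g_j'=\operatorname{clip}\big(\operatorname{clip}(d_j;g_j,\gamma w_j);\,d_j,\theta^2\big).$$
   - (c) Run Round$(d,g',w,\theta,T)$, obtaining $d^+$ and $v$. Let
   $$B=\{j\notin S:\ v_j^2\,\rho(d_j,g_j')>M^2p_j\}.$$
   - (d) If $\sum_{j\in B}p_j>1/(2fN)$, go to 3. Otherwise mark the indices in $B$, and set $d=d^+$.
2. Run Center$(d,1,1)$. If its output satisfies (1.1), stop with success.
3. Double $p_j$ for each index marked in this pass, and renormalize $p$. The pass has failed.

In every round $\Delta\ge1$ and $W=\Delta/16$, and (2.3) holds. Call a round *valid* if $D_w(d)\le\Delta$ at its start. The first round is valid, since

$$D_w(g)\le(1+\bar\Delta/2)\bar\Delta\le\Delta_0.$$

Write $\varphi_j=\varphi(d_j/d_j^*)$. Call $j$ *moderate* if $j\notin J$ and $r_j\le k$. At most $f+k$ indices are not moderate.

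**Lemma 5.1.** In a valid round, $\sum_{j\in B}p_j\le1/(2fN)$.

**Proof:** The indices of $B$ that are not moderate contribute at most $(f+k)/M^2\le2/M$.

Let $\chi_j=\rho(d_j,g_j)/(\gamma w_j)$. By Step 1(b), $\rho(d_j,g_j')\le\max\{1,\chi_j\}$. For moderate $j$, (1.3) gives $\rho(d_j,g_j)\le3k(\varphi_j+2)$. Since $p_j\le16w_j^2/\Delta$ and $w_j\ge1$,

$$\sum_{j\text{ moderate}}p_j\chi_j\le\frac{3k}\gamma\Big(\frac{16D_w(d)}\Delta+2\Big)\le\frac{54k^2}M .$$

Let $j\in B$. If $\chi_j\le1$, then $p_j\le v_j^2/M^2$. Otherwise $p_j\le v_j\sqrt{p_j\chi_j}/M$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in B}p_j\le\frac2M+\frac{\|v\|^2}{M^2}+\frac{\|v\|}M\sqrt{\frac{54k^2}M}.$$

Theorem 2.1 gives $\|v\|^2\le2T\le4\cdot10^6M$. So the right side is at most $C'k/M$, for an absolute constant $C'$ that does not depend on $C$. Take $C\ge2C'$. ∎

**Lemma 5.2.** If a round is valid and $B\cap J=\emptyset$, then $D_w(d^+)\le\Delta/4$.

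**Proof:** We bound the terms $E_j$ of Theorem 2.1 in three groups.

*Indices in $S$.* Here $\theta^2\delta_j^2=\varphi_j(\varphi_j+4)$. By (2.4), those with $\varphi_j\le4$ contribute at most $200\sum_j\varphi_j/\theta^2\le200$.

For the others, $\theta\delta_j\le\sqrt2\,\varphi_j$. Since $w_j\ge\sqrt\Delta/(4M)$ on $S$, we have $\sum_{j\in S}\varphi_j\le4M\sqrt\Delta$. So they contribute at most $20\sqrt2M\le29M$.

*Indices outside $S\cup J$.* Validity gives $\rho(d_j,d_j^*)\le\theta^2$, so the outer clipping does not increase the distance to $d_j^*$. Hence $\rho(g_j',d_j^*)\le\gamma w_j(r_j+2)$, and by (1.3),

$$\theta^2\delta_j^2\le4\gamma\,w_j\varphi_j\,(r_j+2).$$

The moderate indices contribute at most $25\cdot12\gamma k=300M$. By the Cauchy–Schwarz inequality, the rest contribute at most

$$\frac{10\sqrt\gamma}{\theta}\sqrt\Delta\,\sqrt{3k^2}\le18M.$$

*Indices in $J\setminus S$.* By (1.3),

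$$\theta^2\delta_j^2\le4\rho(d_j,g_j')\,\varphi_j(\varphi_j+2)\le4\rho(d_j,g_j')(\varphi_j+1)^2 .$$

These indices are not in $B$, so

$$E_j\le5\delta_jv_j\le10M\sqrt{p_j}\,(\varphi_j+1)/\theta.$$

Now $\sum_j\sqrt{p_j}\,\varphi_j\le4D_w(d)/\sqrt\Delta\le4\sqrt\Delta$, and $\sum_{j\in J\setminus S}\sqrt{p_j}\le f/M\le1$. This group contributes at most $50M$.

Theorem 2.1 therefore applies with $E=600M\le T/1600$. As $\Delta\ge1$, it gives

$$D_w(d^+)\le\Delta/16+0.06(\Delta+2)\le\Delta/4.\qquad∎$$

**Proof of Theorem 5.1:** Consider a pass that marks no index of $J$. If one of its rounds is valid, Lemma 5.1 shows that the set $B$ is marked, so $B\cap J=\emptyset$. The weights decrease with $\Delta$, so by Lemma 5.2 the next round is valid too.

Thus Step 2 is reached with $D(d)\le\Delta_0/4^N\le1$. It succeeds by (1.2) and Lemma 3.1. Consequently every failed pass marks an index of $J$.

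We finish with Clarkson's argument [4]. Keep $p$ unnormalized, starting from $e$. By Step 1(d), a failed pass multiplies its sum by at most $1+1/(2f)$. After $K\ge1$ failed passes, some index of $J$ has been doubled at least $K/f$ times. Hence

$$2^{K/f}\le n\exp\big(K/(2f)\big),$$

which gives $K\le6f\ln n$. A pass takes at most $NT+O(1)=O(fkN^2)$ Newton steps. ∎

**Corollary 5.1.** Under the hypotheses of Theorem 4.1, suppose that in stage $i$ all but $f$ of the dual slacks change by a factor of at most $R$, where $1\le f\le n$ and $R\ge1$. Then the stage can be completed in $O(f^2R\ln^3n)$ Newton steps if $f$ and $R$ are known, and in $O(f^2R\ln^4n)$ steps otherwise.

**Proof:** By (4.1), all but $f$ errors of the guess are at most $7R$. Apply Theorem 5.1 with $k=7R$ and $\bar\Delta=11n$.

If the parameters are unknown, try pairs $(f,k)$ of powers of two, with $f\le2n$, in increasing order of $f^2k$. Allow each pair $\lfloor6f\ln n\rfloor+1$ passes. Each value of $f^2k$ is a power of two and occurs $O(\ln n)$ times. ∎

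Alternating the steps of this method with those of Section 4 achieves the smaller of the two bounds in every stage, up to a factor of two.

## Appendix

We prove Proposition 4.1. The use of repeated constraints to make a central path oscillate is due to Deza, Nematollahi and Terlaky [5]. The construction below is arranged so that the two ends of the stage are close to each other.

**The linear program.** Let $N$ be a large integer, and put

$$B_i=(\sqrt5-\sqrt{4.5})\sqrt N/2^{i-1}.$$

Let $\ell$ be the largest integer with $B_\ell\ge4\ell$. Then $B_\ell=O(\ln N)$ and $2^\ell=\Theta(\sqrt N/\ln N)$.

Divide $m=2N+\ell-1$ coordinates into blocks $0,\dots,\ell$. Blocks $0$ and $1$ have $N$ coordinates each, and the others have one. Let $o_i$ be the indicator vector of block $i$, scaled to unit length. Let $U$ be the orthogonal matrix that maps $o_0\mapsto o_1\mapsto\dots\mapsto o_\ell\mapsto o_0$ and fixes the orthogonal complement of these vectors.

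Let $b$ equal $0$ on block $0$, $\ -3$ on block $1$, $\ -\sqrt{4.5N}-B_2$ on block $2$, and $-B_i$ on block $i\ge3$. The variables are $x=(x',x'')\in\mathbb R^{2m}$, and the equations $Ax=b$ are

$$x'-x''=U(x'+x'')+b. \tag{A.1}$$

Thus $A=[\,I-U,\ -I-U\,]$ and $AA^T=4I$. Let $\Pi$ exchange $x'$ and $x''$, and put $c=\Pi A^Tb/4$.

On the null space of $A$ we have $\|x'-x''\|=\|x'+x''\|$, that is, $x^T\Pi x=0$. By polarization and a dimension count, $\Pi$ maps the null space onto the row space. So the dual slack vectors are exactly the vectors $\Pi x$ with $Ax=b$. It follows that a positive solution of (A.1) with $x'x''=\varepsilon e$ is the central point $x(\varepsilon)$.

**The central path.** For $\varepsilon\in[1/4,1]$ put $t=2\sqrt\varepsilon\in[1,2]$. We seek a solution with $x'-x''=q_i$ and $x'+x''=p_i=\sqrt{q_i^2+t^2}$ on block $i$. Equation (A.1) becomes

$$q_1=p_0-3,\qquad q_2=\sqrt N\,(p_1-\sqrt{4.5})-B_2,\qquad q_i=p_{i-1}-B_i\ \ (3\le i\le\ell),\qquad q_0=p_\ell/\sqrt N .$$

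Compare this with the recursion

$$\bar q_2=\sqrt N\big(\sqrt{(t-3)^2+t^2}-\sqrt{4.5}\big)-B_2,\qquad\bar q_i=|\bar q_{i-1}|-B_i ,$$

for which $|\bar q_i|\le B_i$.

Take a trial value $q_0\in[0,N^{-1/4}]$ and compute $q_1,\dots,q_\ell$ from it. Then $|p_0-t|\le1/(2\sqrt N)$, so $|q_2-\bar q_2|\le1/2$. Since $0\le p_i-|q_i|\le2$,

$$|q_i-\bar q_i|\le2\ell\le B_i/2\qquad(2\le i\le\ell). \tag{A.2}$$

In particular $p_\ell=O(\ln N)$. For large $N$, the continuous map $q_0\mapsto p_\ell/\sqrt N$ therefore sends $[0,N^{-1/4}]$ into itself and has a fixed point. This fixed point gives $x(\varepsilon)$. Hence both problems are strictly feasible, and the central path satisfies (A.2).

**Proof of (i).** At $t=1$ and $t=2$ we have $\bar q_i=B_i$ for all $i\ge2$. By (A.2), $q_i\in[B_i/2,3B_i/2]$ at both ends. On these blocks $q_i\le x'\le q_i+1$ and $x''=\varepsilon/x'$. On blocks $0$ and $1$ we have $|q_i|\le3$, so $x'$ and $x''$ lie between positive absolute constants. Every variable thus changes by a bounded factor between the two ends. By (1.2) the index is $O(1)$, and Theorem 4.1 applies.

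**Proof of (ii).** As $t$ goes from $1$ to $3/2$, $\bar q_2$ passes from $B_2$ to $-B_2$. Each passage of $\bar q_{i-1}$ between $\pm B_{i-1}$ produces two passages of $\bar q_i$ between $\pm B_i$. So there are $2^{\ell-2}+1$ increasing values of $t$ at which $\bar q_\ell$ is alternately $B_\ell$ and $-B_\ell$.

By (A.2), the last component of $x'(\varepsilon)$ at these values is alternately at least $2\ell$ and at most $1/(2\ell)$. Consider the first times at which $\varepsilon(\sigma)$ reaches these values. At those times the same component of $\hat x$ is alternately at least $\ell$ and at most $1/\ell$. A component is monotone along each segment, so there are at least $2^{\ell-2}=\Omega(\sqrt n/\ln n)$ segments. ∎
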